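# The capacity of Brownian trajectories recorded at a finite frame rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian trajectory reveals its force field at a rate no larger than the capacity $C=(\dot S+G)/4$ of Frishman and Ronceray, where $\dot S$ is the entropy production rate and $G$ the inflow rate. We prove a stronger bound for trajectories recorded at time intervals $\Delta t$. It holds for any ensemble of force fields in any dimension $d$, never exceeds $C$, and grows only logarithmically with the force. We then determine, to leading order at large $\Delta t$, the information per frame that a long recording can sustain. It is $d\log(C\Delta t)$ when both rates are positive, which is twice the Shannon–Hartley value. At equilibrium it is half as large for $d\ge3$, and it is zero at every frame rate for $d\le2$. Finally, if the force lies in a finite basis and has a finite fourth moment, even a continuous recording carries only logarithmic information.

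---

Forces on colloids, proteins and cells are usually measured by filming their motion. Thermal noise limits what such a film can teach, whichever algorithm analyzes it. Frishman and Ronceray [1,2] quantified this limit by treating Brownian dynamics as a Gaussian channel. They found that information about the force accumulates at a rate of at most $C$, and that $4C$ is the sum of the entropy production rate and the inflow rate of Ref. [3].

This bound is linear in the squared force, and it gives the same weight to dissipation and to confinement. It also assumes that the whole path is seen. For a finite frame rate, Ref. [1, Appendix A] uses the Shannon–Hartley formula, which applies when the signal is added to independent noise. Between two frames, however, the force acts on the noise itself and can compress it. Sampling theorems for feedback channels [5,6] show that little information is lost when a given regular input is sampled finely. They do not give the largest information available at a fixed frame rate.

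Here we address that question. We first prove a bound that improves on $C$ and distinguishes dissipation from confinement (Sec. I). We then show that it is attained to leading order, except in low-dimensional cases where the capacity vanishes (Sec. II). Last, we improve the bound for continuous recordings when the force lies in a finite basis (Sec. III). The proofs are in the Appendices.

We consider overdamped dynamics with a known, constant diffusion tensor, and choose coordinates in which it is the identity:
$$dX_t=F(X_t)\,dt+\sqrt2\,dW_t .\tag{1}$$
The phase space is $\mathbb R^d$ or a cubic torus of any size. An *ensemble* is a probability law on smooth force fields, each with a steady-state density $P$. We draw $F$ from the ensemble and $X_0$ from $P$, and $\langle\cdot\rangle$ averages over these and the noise. Writing $F=v+\nabla\log P$, we set
$$\dot S=\langle|v|^2\rangle,\qquad G=\langle|\nabla\log P|^2\rangle,\qquad 4C=\langle|F|^2\rangle=\dot S+G .\tag{2}$$
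We assume $0<C<\infty$. The two parts of $F$ are then orthogonal in $L^2(P)$ [7], which gives the last equality. Information is measured in nats.

## I. The information content of a sampled trajectory

The frames are $X^i=X_{i\Delta t}$ for $0\le i\le n$, and the duration is $\tau=n\Delta t$. The information gained during the recording is the mutual information
$$I_n=I(F;X^1,\dots,X^n\mid X^0).$$
We write $I_{\rm cont}$ for the same quantity when the whole path on $[0,\tau]$ is seen. In these terms the capacity bound of Ref. [1] is $I_n\le I_{\rm cont}\le C\tau$; see also Ref. [4].

Consider first an unknown constant drift. One frame measures it with a signal-to-noise ratio $\gamma=2C\Delta t/d$ per coordinate, and yields at most $\frac d2\log(1+\gamma)$. This is the Shannon–Hartley formula. Now add confinement. Currents carry the particle over a distance $\sqrt{\dot S}\,\Delta t$, while confinement fixes its position to within $1/\sqrt G$. The number of distinguishable outcomes per coordinate then scales as $\sqrt{\dot SG}\,\Delta t$, and not as $\sqrt{C\Delta t}$. The competition between these mechanisms is set by
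$$\rho=\frac{4\dot SG}{(\dot S+G)^2}\in[0,1].$$

**Theorem 1.** *For every ensemble, $d$, $n$ and $\Delta t$,*
$$I_n\le\frac{nd}{2}\log\Psi_\rho(\gamma),\qquad
\Psi_\rho(\gamma)=\begin{cases}1+(e^{\rho\gamma}-1)/\rho,&\rho\gamma\le\log2,\\[2pt] 1+(1+\rho\gamma-\log 2)^2/\rho,&\rho\gamma\ge\log2,\end{cases}\tag{3}$$
*with $\Psi_0(\gamma)=1+\gamma$. The right-hand side is strictly smaller than $C\tau$, except when $\dot S=G$ and $\gamma\le\log2$, where the two are equal. Moreover,*
$$I_n\le\frac{nd}{2}\log\left(1+\frac{2C\Delta t}{d}+\frac{\dot SG\,\Delta t^2}{d^2}\right).\tag{4}$$

No mixing time or bound on the derivatives of the force enters. The bound $C\tau$ is recovered as $\Delta t\to0$. The Shannon–Hartley formula is a valid bound at equilibrium ($\dot S=0$) and for incompressible flows ($G=0$).

Linear forces already show that the extra term in Eq. (4) is needed. Appendix A constructs Ornstein–Uhlenbeck ensembles with $d\to\infty$, $\dot S/d\to s$ and $G/d\to g>0$, for which
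$$e^{2I_1/d}\longrightarrow\frac{sg\,\Delta t^2+2(1-e^{-g\Delta t})}{1-e^{-2g\Delta t}} .\tag{5}$$
At small $\Delta t$, both this expression and $\Psi_\rho$ equal $1+\gamma+\rho\gamma^2/2+O(\gamma^3)$. At large $\Delta t$, with $s>0$, both are equivalent to $sg\,\Delta t^2$. The constants in Eq. (3) are therefore optimal at both ends.

## II. The capacity of long recordings

To keep learning, the particle must keep meeting parts of the force field that it has not seen. We fix budgets $\dot S$ and $G$, put $C=(\dot S+G)/4>0$, and define the capacity at a finite frame rate by
$$\mathcal C=\limsup_{n\to\infty}\frac{1}{n\Delta t}\sup I_n .$$
The supremum runs over all ensembles in dimension $d$ whose two rates lie within the budgets.

**Theorem 2.** *Let $\Lambda=\log(C\Delta t)$. In (a) and (b), $\Delta t\to\infty$ with $d,\dot S,G$ fixed.*

*(a) If $\dot S>0$ and $G>0$, then $\mathcal C\Delta t=d\Lambda+O(\log\Lambda)$ in every dimension.*

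*(b) If $\dot S=0$ and $d\ge3$, or if $G=0$ and $d\ge2$, then $\mathcal C\Delta t=\frac d2\Lambda+O(\log\Lambda)$.*

*(c) If $\dot S=0$ and $d\le2$, or if $G=0$ and $d=1$, then $\mathcal C=0$ for every $\Delta t>0$.*

*(d) If $d\ge3$, then $\mathcal C\to C$ as $\Delta t\to0$. Moreover, for all budgets and all $\Delta t$, the ratio $\mathcal C\Delta t/\log(1+C\Delta t)$ lies between two positive constants that depend only on $d$.*

Parts (a)–(c) cover every case. In (a), the optimal systems drive the particle through a sequence of narrow traps, so that each frame reveals the position of a new trap. At equilibrium, diffusion alone must find new traps, which it does at a positive rate only for $d\ge3$. Part (c) applies, for instance, to an equilibrium particle in a flat membrane. There Ref. [1] allows a rate $G/4$, but no ensemble sustains any positive rate.

## III. Force fields in a finite basis

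Part (d) shows that $C$ cannot be improved for continuous recordings of unrestricted force fields. Stochastic Force Inference [1], however, works in a finite basis. In that case only the tail of the force distribution can contribute a term linear in $\tau$.

**Theorem 3.** *Suppose that all force fields of the ensemble lie in a fixed linear space of dimension $N$. For $K>0$, let $C_K=\frac14\langle(|F|-K)_+^2\rangle\le C$. Then*
$$I_{\rm cont}\le C_K\tau+15Nd\,\log\!\big[2+d+(C+K^2)\tau\big].\tag{6}$$
*In particular, if $\kappa=\langle|F|^4\rangle/\langle|F|^2\rangle^2$ is finite, then*
$$I_{\rm cont}\le\tfrac14+15Nd\,\log\!\big[2+d+C\tau+\kappa(C\tau)^2\big].\tag{7}$$

This holds at every duration and for every basis, however ill-conditioned. It improves on $C\tau$ once $C\tau$ exceeds $Nd$ by a logarithmic factor.

## IV. Discussion

We have replaced the capacity $C$ by a bound that depends on the frame rate and on how the force divides between currents and confinement. The bound is attained to leading order at large $\Delta t$ whenever the capacity is nonzero. For $d\ge3$ it is attained within a constant factor for all parameters.

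Several of our tools come from earlier work. Following the entropy of a propagator together with its spread goes back to Nash [8], and we use Stam's inequality [9]. Related Cauchy–Schwarz bounds with entropy production appear in Ref. [10], and Ref. [11] relates entropy to transport coefficients. To our knowledge, these works do not bound information about the force. The role of dimension in Theorem 2 reflects the classical growth of the range of a random walk [12]. Logarithmic information growth is known asymptotically for regular parametric models [13], and for reinforced walks on a finite graph [14]. Theorem 3 is instead uniform over ensembles. Its proof combines Haussler's packing bound [15] with an occupation estimate of Krylov type [16].

Our upper bounds remain valid with independent measurement noise on the frames, since such noise can only reduce the information (still conditioned on $X_0$). We have not treated state-dependent diffusion. We have also not determined $\mathcal C$ exactly at intermediate $\Delta t$, and we do not claim that the prefactor $15Nd$ is optimal.

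## Appendix A: The bound at a finite frame rate

*Notation.* On a torus we lift the path to $\mathbb R^d$, which can only add information. Let $p_t(x,y)$ be the transition density, and put
$$Y=X_t-X_0,\qquad \zeta=\nabla_y\log p_t(X_0,X_t).$$
For random vectors write $(a,b)=\langle a\cdot b\rangle/d$, with $F$ evaluated at $X_t$. Let $s=\dot S/d$, $g=G/d$ and $\mathcal P=s+g=(F,F)$. With $h$ the differential entropy of $X_t$ given $(X_0,F)$, define
$$m=(Y,Y),\qquad J=(\zeta,\zeta),\qquad \mathcal N=\frac{e^{2h/d}}{2\pi e},\qquad E=\frac m{\mathcal N}.$$

We use three standard facts.

1. *Girsanov's formula.* The relative entropy of the path law with drift $F$ to that with a bounded drift $\hat F$, from the same point, is at most $\frac14\int\mathbb E|F-\hat F|^2dt$.
2. *Entropy balance* [17,18]. Suppose that a diffusion starts from a point and $\int_0^T\mathbb E|F|^2dt<\infty$. On $(0,T]$ its Fisher information is locally integrable, and its entropy is locally absolutely continuous with derivative $\mathbb E[|\zeta|^2-F\cdot\zeta]$.
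3. *Stam's inequality* [9]. A density on $\mathbb R^d$ with entropy $h$ has Fisher information at least $2\pi e\,d\,e^{-2h/d}$.

*Reduction to one frame.* Mutual information is at most the mean relative entropy to any reference law that does not depend on $F$. Take as reference a random walk with centered Gaussian steps of variance $m(\Delta t)$ per coordinate. The Markov property and stationarity give
$$I_n\le\tfrac{nd}2\log E(\Delta t).\tag{A1}$$
The variance $m$ is the best choice. Comparing with the variance $2t$ of free diffusion and using fact 1, we get $0\le\frac d2\log E(t)\le Ct$. Also,
$$0<m(t)\le(\sqrt{2t}+t\sqrt{\mathcal P})^2.\tag{A2}$$
Hence $h$ is finite and $E(0^+)=1$. Since $|\zeta|^2-F\cdot\zeta\ge\frac12(|\zeta|^2-|F|^2)$, fact 2 can be averaged over $(X_0,F)$, and $J$ is locally integrable. The identities below hold for almost every $t$.

*Evolution of the spread and the entropy.* Integration by parts gives $(Y,\zeta)=-1$. Differentiating the stationarity relation $\int P(x)p_t(x,y)dx=P(y)$, periodized on a torus, shows that the mean of $\zeta$ given $F$ and the position at time $t$ is $\nabla\log P$. Therefore
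$$(F,\zeta)=g,\qquad u:=J-g\ge0.$$
Itô's formula and fact 2 give
$$\dot m=2+2(Y,F),\qquad \dot{\mathcal N}=2u\mathcal N.\tag{A3}$$
Fact 3 and Jensen's inequality give $\eta:=1/(J\mathcal N)\le1$.

*The differential inequality.* We remove from $Y$ and $F$ their components along $\zeta$. The vectors $Y+\zeta/J$ and $F-g\zeta/J$ have inner product $(Y,F)+g/J$. Their squared norms are
$$m-\frac1J\qquad\text{and}\qquad \mathcal P-\frac{g^2}J=\frac{\mathcal Pu+sg}{J}.$$
Put $z=E-\eta\ge0$. The Cauchy–Schwarz inequality and Eq. (A3) yield
$$\frac{\dot E}2=\frac{1+(Y,F)}{\mathcal N}-uE\le-uz+\sqrt{z\eta(\mathcal Pu+sg)}.$$
For $0<a\le1$, the square root is at most $az(u+sg/\mathcal P)+\mathcal P\eta/(4a)$. The terms in $u$ then have a nonpositive sum. Since $sg/\mathcal P=\rho\mathcal P/4$,
$$\dot E\le\frac{\mathcal P}2\Big[a\rho(E-\eta)+\frac\eta a\Big]\le\frac{\mathcal P}2\Big[a\rho(E-1)+\frac1a\Big].$$
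The last step uses $\eta\le1$ and $1/a\ge a\rho$. Let $Z=\rho(E-1)$, choose $a=\min(1,Z^{-1/2})$, and change variable to $\gamma=\mathcal Pt/2$:
$$\frac{dE}{d\gamma}\le\begin{cases}1+Z,&Z\le1,\\ 2\sqrt Z,&Z\ge1.\end{cases}\tag{A4}$$
The right-hand side is Lipschitz in $E$. The function $\Psi_\rho$ solves the corresponding equation with $\Psi_\rho(0)=1$. Thus $E\le\Psi_\rho$, which proves Eq. (3).

The right-hand side of Eq. (A4) is at most $E$. For $E>1$, equality requires $\rho=1$ and $Z\le1$. This gives the stated comparison of $\Psi_\rho$ with $e^\gamma$, and hence with $C\tau$. Finally, each branch of Eq. (3) satisfies $\Psi_\rho\le1+\gamma+\rho\gamma^2$, which is Eq. (4). ∎

*Linear forces.* Take $F(x)=-O\Omega O^{T}(x-a)$, where $O$ is a uniformly random rotation and $a$ is an independent isotropic Gaussian vector. Let $r=\lfloor\sqrt d\rfloor$. The matrix $\Omega$ equals $g$ times the identity on $d-2r$ coordinates. On each of the remaining $r$ planes it has stiffness $k$ and rotation frequency $\omega$, with $\omega^2=kds/(2r)$. Then $\dot S=ds$ and $G=(d-2r)g+2rk$.

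As the variance of $a$ tends to infinity, $I(Y;X_0)\le I(X_0-a;X_0)\to0$. Hence $I_1\to h(Y)-h$ at $t=\Delta t$, where $h(Y)$ is the entropy of $Y$.

Next let $k\to0$. The vector $O^TY$ has independent Gaussian coordinates. Their variances are $2(1-e^{-gt})/g$ on the confined coordinates and $2t+dst^2/(2r)$ on the others. The transition variances are $(1-e^{-2gt})/g$ and $2t$. As $d\to\infty$, therefore, $m/\mathcal N$ tends to the right-hand side of Eq. (5).

It remains to check that $h(Y)=\frac d2\log(2\pi em)-o(d)$. By isotropy,
$$h(Y)=h(|Y|^2)+\big(\tfrac d2-1\big)\langle\log|Y|^2\rangle+\log\frac{\pi^{d/2}}{\Gamma(d/2)} .$$
Here $|Y|^2$ is a weighted sum of two independent chi-square variables whose degrees of freedom diverge. Its entropy is bounded below, and concavity of the logarithm gives $\langle\log|Y|^2\rangle\ge\log(dm)-o(1)$. Stirling's formula completes the check.

## Appendix B: Ensembles that attain the bound

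The upper bounds in Theorem 2(a), (b) and (d) follow from Eq. (4) and from $I_n\le C\tau$. We now prove the lower bounds. Each ensemble lives on a torus with $M$ cells per side, and we let $M\to\infty$ before $n\to\infty$. The letter $c$ denotes positive constants independent of $n$, $M$, $\Delta t$ and the small parameters. We write $L=\nabla^2+F\cdot\nabla$.

### 1. Counting successful predictions

Let $\theta$ be the random parameter that determines $F$, and let $H$ be a function of $\theta$ and the frames. Suppose that $\mathbb E\,Q^H\le2^{n+1}$ when $\theta$ and the frames are drawn independently from their marginal laws. The Donsker–Varadhan inequality, $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f$, gives
$$I_n\ge\langle H\rangle\log Q-(n+1)\log2-I(F;X_0).\tag{B1}$$
The last term is at most the logarithm of the largest ratio of $P$ to the uniform density. In all our ensembles it is bounded independently of $n$ and $M$.

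In the next two constructions each cell has $Q$ disjoint slots. One slot per cell, chosen uniformly and independently, holds a trap. We let $H$ count the traps that contain at least one frame. If cell $z$ contains $n_z$ frames that are independent of the traps, its trap is hit with probability at most $n_z/Q$. Hence $\mathbb E\,Q^H\le\mathbb E\prod_z(1+n_z)\le2^{n+1}$, as required.

Fix a smooth radial probability density $\varphi$, supported in the ball of diameter one and positive inside it, with finite Fisher information $c_0$. Put $\varphi_r(x)=r^{-d}\varphi(x/r)$. We use below that Fisher information is convex under mixtures.

### 2. Driven traps

Independent coordinates add their informations and their rates. It therefore suffices to treat $d=1$, with budgets $s$ and $g$. Take cells of length $\ell=Q\sigma$, with traps of width $\sigma$ centered at $a_z$. Set
$$w(x)=\frac\epsilon\ell+(1-\epsilon)\sum_z\varphi_\sigma(x-a_z),\qquad F=\frac{w'+\nu}{w}.$$
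Each cell has $w$-mass one, and $P=w/M$. The two rates are at most $\nu^2\ell^2/\epsilon$ and $c_0/\sigma^2$. We meet the budgets with
$$\epsilon=\frac1\Lambda,\qquad \nu=\frac{\Lambda}{\Delta t},\qquad \sigma=\sqrt{\frac{c_0}g},\qquad Q=\Big\lfloor\frac{\sqrt{s\epsilon}}{\nu\sigma}\Big\rfloor .$$
Thus $\log Q=\Lambda-O(\log\Lambda)$.

On the lifted line put $R(x)=\nu\int_0^xdy/w$, so that $Le^{-R}=0$. Across each cell, $R$ increases by at least $A=\nu\ell^2/(2\epsilon)\ge s\Delta t/(8\Lambda)$. The particle therefore ever backtracks across a given full cell with probability at most $e^{-A}$.

Next put
$$V(x)=\int_{-\infty}^xw(y)e^{R(y)-R(x)}dy,\qquad T(x)=\frac1\nu\Big[\int_0^xw-V(x)\Big].$$
For $A\ge\log2$ we have $0\le V\le3$. Direct differentiation gives $T'=V/w>0$ and $LT=1$. By optional stopping, the mean time to reach the far end of the next cell is at most $5/\nu$.

With probability at least $1-5/\Lambda-e^{-A}$, the cell of a given frame thus contains no later frame. Winding around the ring is negligible as $M\to\infty$, because the drift is bounded uniformly in $M$. Each frame lies in a trap with probability at least $1-\epsilon$. Hence $\langle H\rangle\ge n(1-O(1/\Lambda))$, and Eq. (B1) proves (a).

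### 3. Equilibrium traps for $d\ge3$

Divide cubic cells of side $\ell=2^k\sigma$ into $Q=2^{kd}$ subcubes. Each trap is the ball inscribed in the chosen subcube, with center $a_z$. Set $F=\nabla\log w$, where
$$w(x)=\frac{\epsilon}{\ell^{d}}+\sum_z\Big[\varphi_\sigma+\epsilon\sum_{j=0}^k2^{-j}\varphi_{2^{-j}\ell}\Big](x-a_z).$$
The sum over $j$ forms a funnel through which the particle escapes from the trap. The mass per cell lies between $1$ and $1+3\epsilon$, and the inflow rate is at most $c_0/\sigma^2$. Choose $\sigma=\sqrt{c_0/G}$, $\epsilon=1/\Lambda$, and $\ell$ within a factor two of $\sqrt{\Delta t}/\Lambda$. Then $\log Q=\frac d2\Lambda-O(\log\Lambda)$.

Everywhere $\epsilon\ell^{-d}\le w\le c\sigma^{-d}$. At distance $r\le\ell$ from $a_z$, we also have $w\ge c\epsilon\ell^{-1}(r+\sigma)^{1-d}$. Since $d\ge3$,
$$\int\frac{(r+\sigma)^{2-2d}}{w}\,dx\le\frac{c\ell^2}{\epsilon}.\tag{B2}$$

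Let $f$ be the indicator of one trap, and $B$ the concentric ball of diameter $M\ell$. Consider the radial field whose divergence is the uniform probability density on the trap minus that on $B$. It vanishes outside $B$ and is at most $c(r+\sigma)^{1-d}$. The divergence theorem gives, for $\phi\ge0$,
$$\int f\phi\,w\le\frac c{|B|}\int_B\phi+c\int_B|\nabla\phi|\,(r+\sigma)^{1-d}.$$
Take $M^d\ge\tau/\ell^2$. The Cauchy–Schwarz inequality and Eq. (B2) give
$$\Big(\int f\phi\,w\Big)^2\le\frac{c\ell^2}{\epsilon}\int\Big(\frac{\phi^2}{\tau}+|\nabla\phi|^2\Big)w .$$
For $\phi=(\tau^{-1}-L)^{-1}f$, the last integral equals $\int f\phi\,w$. This quantity is therefore at most $c\ell^2/\epsilon$. By reversibility, $\int(fe^{tL}f)\,w$ decreases with $t$, so
$$\sum_{i=1}^n\int (f e^{i\Delta tL}f)\,w\le\frac e{\Delta t}\int f\phi\,w=O(1/\Lambda).$$
Sum over the $M^d$ traps and divide by $\int w\ge M^d$. This shows that a frame shares a trap with a later frame with probability $O(1/\Lambda)$. Each frame lies in a trap with probability at least $1/(1+3\epsilon)$. Hence $\langle H\rangle\ge n(1-O(1/\Lambda))$, which proves (b) for $\dot S=0$.

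### 4. Incompressible flows for $d\ge2$

Rescale space and time so that $dX=v(X)dt+\sqrt2\,\varepsilon\,dW$, with frames every five time units. If $|v|\le2$, the budget is met for $\varepsilon^2=20/(\dot S\Delta t)$.

Let $\chi$ be a smooth probability density supported in $(0,1)$. We use $d+1$ divergence-free fields $b_\alpha$. The first are $\chi(x_1)e_\mu$ for $2\le\mu\le d$. The other two are the flows in the $(x_1,x_2)$ plane with stream functions $\chi(x_1)\sin2\pi x_2$ and $\chi(x_1)\cos2\pi x_2$. On the torus of side $M$, set
$$v(x)=e_1+\delta\sum_{z=1}^M\sum_\alpha\theta_{z\alpha}\,b_\alpha(x-ze_1),$$
with $\theta_{z\alpha}$ independent and uniform on $[-1,1]$. Here $\delta$ is a small constant depending on $d$, with $|v-e_1|\le1/10$. The steady state is uniform, so $G=0$.

Let $\Phi$ be the deterministic flow over five time units. The flow line from $x$ crosses the whole slab $[z,z+1]$ with $z=\lceil x_1\rceil+2$. The variational equation gives
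$$\frac{\partial\Phi(x)}{\partial\theta_{z\alpha}}=\delta\Big[\int b_\alpha(y,x_2)\,dy+O(\delta)\Big].$$
These integrals are $e_2,\dots,e_d$, together with $2\pi\cos(2\pi x_2)e_1$ and $-2\pi\sin(2\pi x_2)e_1$. Keep the larger of the last two, and freeze the coefficient of the other. For small $\delta$, the map from the remaining $d$ coefficients to $\Phi(x)$ is bi-Lipschitz, with uniform constants. Given all the other slabs, $\Phi(x)$ therefore falls in any specified ball of radius $r$ with probability at most $cr^d=:1/Q$. We take $r=\varepsilon\Lambda$, so that $\log Q=\frac d2\Lambda-O(\log\Lambda)$.

Unwrap the frames using shortest increments. Call $i<n$ *regular* if $X^j_1\le X^i_1-4$ for all $j<i$. Let $H$ count the regular $i$ with $|X^{i+1}-\Phi(X^i)|\le r$. Set $H=0$ if some frame is farther than $M/4$ from $X^0$.

For regular $i$, the flow lines from earlier frames do not reach the slab selected for $X^i$. When frames and coefficients are independent, we can thus integrate out these slabs, from the last to the first. This gives $\mathbb E\,Q^H\le2^n$.

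Under the true law, Grönwall's inequality gives $\langle|X^{i+1}-\Phi(X^i)|\rangle\le c\varepsilon$. The drift along $x_1$ is at least $9/10$, so an index is irregular with probability at most $\sum_{k\ge1}e^{-k/(80\varepsilon^2)}$. Hence $\langle H\rangle\ge n(1-O(1/\Lambda))$ for large $M$, and Eq. (B1) completes the proof of (b).

### 5. High frame rates for $d\ge3$

Choose a smooth function $\psi$ of zero integral and a smooth divergence-free field $j$, both supported inside the unit cell. Normalize them by $\int|\nabla\psi|^2=G$ and $\int|j|^2=\dot S$. Then $b=\nabla\psi+j$ satisfies $\int|b|^2=4C$. A subscript $z$ denotes the translate to cell $z$. With independent uniform signs $\theta_z$, set
$$w=1+\delta\sum_z\theta_z\psi_z,\qquad F=\frac{\delta}{w}\sum_z\theta_zb_z .$$
Then $P=w/M^d$, and the two rates are $(1+O(\delta))\delta^2$ times the budgets.

Consider the statistic $T_z=\sum_{i<n}b_z(X^i)\cdot(X^{i+1}-X^i)$. The shortest increments on the torus agree with the lifted ones, up to errors that decay faster than any power of $M$. The martingale part of $T_z$ has second moment $8C\tau M^{-d}$. Since $F$ is Lipschitz with constant $c\delta$,
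$$\langle\theta_zT_z\rangle=\delta\tau M^{-d}\big(4C+O(\sqrt{\Delta t})\big).$$

The drift part of $T_z$ is at most $c\delta\Delta t\,n_z$ in absolute value, where $n_z$ counts the frames in cell $z$. As $w$ is bounded above and below, Nash's argument [8] bounds the transition density by $c(t^{-d/2}+M^{-d})$. That argument uses only the Dirichlet form, so the current plays no role. For $d\ge3$, $\Delta t\le1$ and $M^d\ge\tau$, summing over pairs of frames gives $\langle(\Delta t\,n_z)^2\rangle\le c\tau M^{-d}$. Hence
$$\langle T_z^2\rangle\le8C\tau M^{-d}(1+O(\delta)).$$

Pinsker's inequality and Cauchy–Schwarz give $I(\theta_z;T_z)\ge\langle\theta_zT_z\rangle^2/(2\langle T_z^2\rangle)$. Since the signs are independent, we may sum over cells:
$$I_n+I(F;X_0)\ge\delta^2C\tau\big(1-O(\delta)-O(\sqrt{\Delta t})\big).$$
Rescale space and time to meet the budgets, then let $\Delta t\to0$ and finally $\delta\to0$. This proves $\mathcal C\to C$.

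If one budget is zero, scaling shows that $\mathcal C\Delta t$ is a nondecreasing function of $C\Delta t$ alone. We have found its behavior at zero and at infinity, so it is at least $c\log(1+C\Delta t)$. In general, $\mathcal C$ is nondecreasing in both budgets, and one of them is at least $2C$. This proves (d). ∎

## Appendix C: Vanishing capacity in low dimensions

If $G=0$ and $d=1$, the force is a constant on a ring. The total displacement is then a sufficient statistic, and $I_n\le\frac12\log(1+\dot S\tau/2)$. Thus $\mathcal C=0$.

Now let $\dot S=0$ and $d\le2$. Constants may depend on the budget $G$ and on $\Delta t$, but not on the ensemble or on $n$. Passing to a finite cover of a torus preserves the rates and cannot decrease $I_n$. We may therefore take any torus as large as we wish. Fix $\eta\in(0,1)$, and tile phase space with equal cubes of side between $\eta/2$ and $\eta$.

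*The propagator has bounded Fisher information.* The Markov property, stationarity and convexity of Fisher information show that $J(t)$ is nonincreasing. Equation (A3) then gives
$$\Delta t\,\big(J(\Delta t)-g\big)\le\log\frac{\mathcal N(\Delta t)}{\mathcal N(\Delta t/2)} .$$
We have $\mathcal N\le m$, which is bounded by Eq. (A2). Stam's inequality gives $\dot{\mathcal N}\ge2-2g\mathcal N$, so $\mathcal N(t)\ge(1-e^{-2gt})/g$. Hence $J(\Delta t)\le c$.

*Coarse-graining loses little.* Given $F$, let $\varrho(x,y)$ be the joint density of two consecutive frames, and $\bar\varrho$ its average over products of cubes. By reversibility $\varrho$ is symmetric, so its mean Fisher information is at most $2dJ(\Delta t)$. The logarithmic Sobolev inequality on a cube gives $\langle\mathrm{KL}(\varrho\|\bar\varrho)\rangle\le c\eta^2$.

Let $\bar p_z(k)$ be the probability, given $F$ and a frame in cube $z$, that the next frame is in cube $z+k$. On a torus, $k$ is a shortest representative. Consider the kernel that draws $k$ from $\bar p_z$ and then a uniform point of the new cube. By the chain rule, the mean relative entropy of the true kernel to this one is at most $c\eta^2$.

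*A finite list of kernels suffices.* Let $q_0(k)\propto e^{-|k|}$ be a probability on $\mathbb Z^d$. Let $N_R$ be the number of lattice points with $|k|\le R$. For those $k$, round $\bar p_z(k)$ up to a multiple of $\eta/N_R$, and replace the other values by zero. Add $\eta q_0(k)$ and divide by $1+2\eta$. The result is a sub-probability $q_z$, taken from a finite list $\mathcal M$ that depends only on $\eta$ and $R$. Moreover,
$$\Big\langle\log\frac{\bar p_z(k)}{q_z(k)}\Big\rangle\le2\eta+\Big\langle\mathbf 1_{|k|>R}\log\frac1{\eta q_0(k)}\Big\rangle\le3\eta .$$
The last inequality holds for $R$ large, uniformly in the ensemble, because Eq. (A2) bounds $\langle|k|^2\rangle$.

As reference law, assign an independent uniform element of $\mathcal M$ to each cube and run the resulting chain. Let $\mathcal R$ be the number of cubes visited by the frames. The assignment equals $q_z$ on all those cubes with probability $|\mathcal M|^{-\mathcal R}$. Therefore
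$$I_n\le n(c\eta^2+3\eta)+\langle\mathcal R\rangle\log|\mathcal M|.\tag{C1}$$

*Few cubes are visited.* For a stationary reversible diffusion, $f(X_t)-f(X_0)$ is half the difference of a forward and a backward martingale increment [19]. Doob's inequality then gives
$$\mathbb E\sup_{t\le\tau}f(X_t)^2\le c\int\big(f^2+\tau|\nabla f|^2\big)P .$$
For large $b$, take a smooth logarithmic cutoff $f$ that equals one for $|x|\le2$ and vanishes for $|x|\ge b$, with $|\nabla f|\le c/[(1+|x|)\log b]$. Let $f_z$ be its translate to cube $z$. Since $d\le2$, at every point
$$\sum_zf_z^2\le c\eta^{-d}b^d,\qquad \sum_z|\nabla f_z|^2\le\frac{c\eta^{-d}}{\log b}.$$
Summing the maximal inequality over $z$, with $b=n^{1/4}$, gives $\langle\mathcal R\rangle\le c\eta^{-d}n/\log n$. By Eq. (C1), $\mathcal C\Delta t\le c\eta^2+3\eta$. Letting $\eta\to0$ proves (c). ∎

## Appendix D: The bound for a finite basis

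We again lift to $\mathbb R^d$. Put
$$\Xi=2+d+(C+K^2)\tau,\qquad \delta=\Xi^{-3},\qquad \ell=\sqrt{2d\tau}+2\tau\sqrt C.$$
For $t\le\tau$, Eq. (1) gives $\langle|X_t-X_0|^2\rangle\le\ell^2$ and $\langle\int_0^\tau|F|\,dt\rangle\le\ell$. Let $B$ be the ball of radius $R=\ell/\sqrt\delta$ around $X_0$. Then $X_t\notin B$ with probability at most $\delta$.

*An occupation estimate.* Let $0\le\phi\le1$ be a function supported in $B$ and determined by $(F,X_0)$, with $\int\phi\le\varepsilon|B|$. Let $\psi$ be its Newtonian potential, so that $\nabla^2\psi=\phi$. The gradient of the Newtonian kernel is radially nonincreasing in modulus, and this modulus integrates to $r$ over a ball of radius $r$. Hence $|\nabla\psi|\le R\varepsilon^{1/d}$. Itô's formula gives
$$\Big\langle\int_0^\tau\phi(X_t)\,dt\Big\rangle=\Big\langle\psi(X_\tau)-\psi(X_0)-\int_0^\tau F\cdot\nabla\psi\,dt\Big\rangle\le2\ell R\,\varepsilon^{1/d}.\tag{D1}$$
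For nonsmooth $\phi$, the bound follows by mollification, since $X_t$ has a density. We choose $\varepsilon^{1/d}=\delta\tau/(2\ell R)$, so that the right-hand side is $\delta\tau$. As $2\ell^2/\tau\le16\Xi$, we have $\log(1/\varepsilon)\le8.1\,d\log\Xi$.

*A finite approximation.* Let $\bar F$ be $F$ with each component clipped to $[-K,K]$, so that $|F-\bar F|\le(|F|-K)_+$. The functions $(x,\mu)\mapsto(\bar F_\mu(x)+K)/2K$ take values in $[0,1]$. They are obtained by applying a monotone map to a linear space of dimension at most $N$, so their pseudo-dimension is at most $N$.

Haussler's theorem [15] states that such a class has an $\varepsilon$-net in $L^1$ of any probability measure, with at most
$$N_\varepsilon=e(N+1)(2e/\varepsilon)^N$$
elements. Apply it to the uniform measure on $B\times\{1,\dots,d\}$. Let $\hat F$ be the clipped field corresponding to the nearest element of the net, set to zero outside $B$. The function $\phi=\mathbf 1_B|\bar F-\hat F|^2/(4dK^2)$ satisfies the hypotheses of Eq. (D1). Adding the contribution from outside $B$,
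$$\frac14\Big\langle\int_0^\tau|\bar F-\hat F|^2dt\Big\rangle\le\frac54dK^2\delta\tau\le\frac2\Xi .$$

*Conclusion.* Given $X_0$, revealing $\hat F$ supplies at most $\log N_\varepsilon$ nats. Girsanov's formula, with $\hat F$ as reference drift, bounds the remaining information. By Minkowski's inequality,
$$I_{\rm cont}\le\log N_\varepsilon+\Big(\sqrt{C_K\tau}+\sqrt{2/\Xi}\Big)^2\le C_K\tau+4+\log N_\varepsilon .$$
Since $\Xi\ge3$, the last two terms sum to at most $15Nd\log\Xi$. This is Eq. (6).

Finally, $(|F|-K)_+\le|F|^2/(4K)$ gives $C_K\le\kappa C^2/(4K^2)$. Choosing $K^2=\kappa C^2\tau$ yields Eq. (7). ∎
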